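# A BERRY–ESSEEN THEOREM FOR MINIMUM DISSIMILARITY ESTIMATORS OF LOCATION-SCALE PARAMETERS

Claude

*Autonomous unpublished manuscript*

Bassetti and Regazzini identified the non-Gaussian limit law of the location-scale estimator that minimizes the Monge–Gini–Kantorovich distance. We bound the error of this approximation, uniformly over convex sets, for models with a finite mean and a sufficiently smooth density. If their tail condition $\int\sqrt{F(1-F)}<\infty$ also holds, the bound is $Cn^{-1/2}$, with no logarithmic factor. For positive $C^2$ densities on the line with $xf'/f$ and $f''/f$ bounded and tail probabilities $O(x^{-2})$, the tail condition is also necessary for this rate. For Student laws the exact order is $n^{-1/2}$ when the number of degrees of freedom is slightly larger than 2, and $n^{-1/2}\log n$ when it equals 2.

*Key words and phrases:* Berry–Esseen bound, dyadic coupling, minimum dissimilarity estimator, occupation time of a Brownian bridge, Wasserstein distance.

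**1. Introduction.** Suppose that one observes

$$X_k=\mu+\sigma Z_k\qquad(k=1,\dots,n),$$

where the $Z_k$ are independent with a known distribution function $F$ having a finite mean, and $\theta=(\mu,\sigma)$, $\sigma>0$, is unknown. A *minimum dissimilarity estimator* (MDE) $\hat\theta_n$ minimizes the 1-Wasserstein distance between the model and the empirical distribution. Bassetti and Regazzini [1, Proposition 4.1] proved that $\hat h_n:=\sqrt n(\hat\theta_n-\theta)/\sigma$ converges in law to the minimum point $\hat h$ of an $L^1$ functional of a Brownian bridge. They assume that $F$ has a bounded continuous density supported by an interval, and that

$$\int_{\mathbf R}\sqrt{F(x)(1-F(x))}\,dx<\infty. \tag{1}$$

Their theorem gives no information on the size of

$$\Delta_n:=\sup_A|P\{\hat h_n\in A\}-P\{\hat h\in A\}|,$$

where $A$ runs over the convex Borel subsets of $\mathbf R^2$. Under hypothesis (H) of Section 2, which asks for more smoothness inside the support than [1] but does not include (1), we prove that

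$$\Delta_n\le C\rho_n,\qquad \rho_n:=\int_0^1\sqrt{1+F^{-1}(u)^2}\,\min\Big\{1,\frac1{\sqrt{nu(1-u)}}\Big\}\,du. \tag{2}$$

The sequence $\rho_n$ tends to zero, and it is $O(n^{-1/2})$ exactly when (1) holds. For a class of smooth densities with polynomial tails of order at most $x^{-2}$ in probability, we prove the reverse inequality whenever $\sqrt n\rho_n$ is large enough. It follows that the order $n^{-1/2}$ cannot be improved under (H) and (1), and that within this class (1) is the exact condition for it.

The MDE has no linear expansion to which the classical Berry–Esseen theorem could be applied, and a uniform strong approximation costs a factor $\log n$. We work instead with the gradient of the criterion, which is a weighted occupation time.

Section 2 fixes the notation and reviews earlier work. Section 3 bounds the probability that the limiting gradient is small. In Section 4, empirical and Brownian occupation times are coupled with error $O(\rho_n)$. The two estimates are combined in Section 5 to prove the main result, Proposition 5.1. The lower bound is proved in Section 6.

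**2. Main definitions and earlier results.** The following hypothesis is in force throughout.

(H) *$F$ has a finite mean and a density $f$ which vanishes outside an interval $(a,b)$, $-\infty\le a<b\le\infty$, and is positive and locally absolutely continuous on $(a,b)$. The derivative $f'$ has bounded variation on compact subintervals of $(a,b)$, and $(1+x^2)f'(x)$ is bounded and integrable on $(a,b)$.*

Jumps of $f$ at finite endpoints are allowed. Integrating $f'$ shows that $(1+x^2)f(x)$ is bounded.

Let $F_n$ be the empirical distribution function, and put $Q=F^{-1}$ and $w=(1,Q)$. An MDE is any measurable minimizer of $\int_0^1|F_n^{-1}-\mu'-\sigma'Q|\,du$ over $\mathbf R\times[0,\infty)$; one exists by [1, Proposition 3.1]. Our estimates hold for every choice of minimizer, so by equivariance we take $\theta=(0,1)$.

Let $B$ be a standard Brownian bridge. Write $\operatorname{sg}x=1$ for $x>0$ and $\operatorname{sg}x=-1$ otherwise. For $h\in\mathbf R^2$ set $H=1+|h|$, $\gamma_h=f(Q)\,h\cdot w$, and

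$$M_n(h)=\int_0^1|\sqrt n(F_n^{-1}-Q)-h\cdot w|\,du,$$

$$M(h)=\int_0^1\frac{|B-\gamma_h|-|B|}{f(Q)}\,du,\qquad S(h)=\int_0^1\operatorname{sg}(B-\gamma_h)\,w\,du .$$

The function $M$ is finite and convex, and $-S(h)$ is a subgradient at $h$. Subtracting $|B|$ is the customary centering of an $L^1$ criterion. Under (1) it changes the functional of [1] only by a random constant, so $\hat h=\arg\min M$ is the limit found there.

We have $n^{-1/2}\le\rho_n\to0$. Moreover, $\sqrt n\rho_n$ increases to $\int_0^1|w|(u(1-u))^{-1/2}du$, which by Fubini's theorem is finite if and only if (1) holds.

Lebesgue measure is denoted by $\lambda$, the length of an interval $I$ by $|I|$, and the norm of $L^p(P)$ by $\|\cdot\|_p$. The positive constants $c,C,C_p$ may change from line to line. They may depend on $F$, but not on $n$ or $h$.

We use three known facts about a binomial variable $N$ with parameters $(m,s)$ and variance $\sigma^2$. Here $\Phi$ and $\varphi$ are the standard normal distribution function and density.

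(F1) $|P\{N-ms<y\}-\Phi(y/\sigma)|\le C/(\sigma+|y|)$. This follows from the nonuniform Berry–Esseen inequality [8].

(F2) If $N$ is the quantile transform of a standard normal variable $\zeta$, then $\|N-ms-\sigma\zeta\|_p\le C_p$. This is the Bernoulli case of the transport bound of [3].

(F3) For non-integer $y$, with fractional part $\{y\}$ and $x=(y-ms)/\sigma$,

$$\Big|P\{N<y\}-\Phi(x)-\frac{\varphi(x)}\sigma\Big(\frac{1-2s}6(1-x^2)+\frac12-\{y\}\Big)\Big|\le\frac C{\sigma^2}.$$

See [10, Chapter VII] for $\sigma\ge5$; for smaller $\sigma$ it is trivial. The constants in (F1)–(F3) do not depend on $m$ or $s$.

We also need an occupation bound. If $X$ is a Brownian bridge with any duration $T$ and any endpoints, $J\subset[0,T]$ is an interval, $g$ is Borel and $\psi\ge0$, then

$$\Big\|\int_J\psi(X(u)-g(u))\,du\Big\|_p\le C_p|J|^{1/2}\int_{\mathbf R}\psi . \tag{3}$$

Indeed, given the path up to time $s<u$, the density of $X(u)$ is at most $(u-s)^{-1/2}+(T-u)^{-1/2}$. For integer $p$, write the $p$th power as an integral over ordered times and integrate them out from last to first, as in Kac's moment formula.

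The closest work after [1] is that of Bernton, Jacob, Gerber and Robert [2, Theorem 2.3]. Following Pollard [9], they extend the limit theorem to differentiable parametric families on the line. They retain (1) and give no error bound, and we know of no earlier bound on $\Delta_n$. Rates of convergence to other non-Gaussian argmin laws are known for isotonic regression, up to logarithms (Han and Kato [5]), and for maximum score estimators [11]. Like [5], we combine Gaussian approximation with anti-concentration of a Brownian functional. Our coupling is the dyadic scheme of Komlós, Major and Tusnády [7], with a random first cut. The use of a concentration bound with a random radius is in the spirit of Chen and Shao [4].

**3. The limiting criterion and small values of its gradient.** Put

$$\kappa_0=\min_{|v|=1}\int_0^1|v\cdot w|\,du>0,\qquad \eta_0=\kappa_0/16.$$

Fix $\kappa\in(0,1/8)$ such that $\int_E|w|\le\kappa_0/20$ whenever $\lambda(E)\le3\kappa$. A function $\varsigma$ with values $\pm1$ and at most one change of sign agrees a.e. with $\operatorname{sg}(v\cdot w)$ for some unit vector $v$. For such a function,

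$$\Big|\int_0^1\varsigma w\,du\Big|\ge\kappa_0. \tag{4}$$

For later use we allow a linear tilt, $M^z(h)=M(h)+z\cdot h$.

**Proposition 3.1.** *For $|z|\le\eta_0$, the function $M^z$ is coercive and has a unique minimum point $\hat h^z$, with $|\hat h^z|\le C\sup|B|$. Moreover, $\hat h_n$ minimizes $M_n$ over all of $\mathbf R^2$.*

*Proof.* The integrand of $M$ is at least $|h\cdot w|-2|B|/f(Q)$ on $[\kappa,1-\kappa]$, and at least $-|h||w|$ elsewhere. Hence $M^z(h)\ge\kappa_0|h|/2-C\sup|B|$. Since $M^z(0)=0$, existence and the bound follow.

For uniqueness we use Jackson's argument [6]. If $h\pm v$ are minimizers with $v\ne0$, then so is $h$. Equality in the triangle inequality and continuity give $|B/f(Q)-h\cdot w|\ge|v\cdot w|$ on $(0,1)$. Thus $B-\gamma_h$ has at most one zero there. Then $M$ is differentiable at $h$ and $S(h)=z$, contrary to (4).

Finally, $M_n$ is coercive. If $\sigma'<0$, then $F_n^{-1}-\mu'-\sigma'Q$ is strictly increasing, so by (4) the gradient of $M_n$ is nonzero at the corresponding point. The constrained and unconstrained minima therefore agree. Proposition 3.1 is proved.

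For a compact interval $K$, consider the measures $E\mapsto\lambda\{t\in I:(t,\phi(t))\in E\}$ on $\mathbf R^2$, where $I$ is an interval and all difference quotients of $\phi$ lie in $K$. We say that a measure is *of type* $(K,\Theta)$ if it is dominated by a mixture of these, with a mixing measure of mass at most $\Theta$. If $\pi_i$ is of type $(K_i,\Theta_i)$, $i=1,2$, then for every disc $E$ of radius $\eta$,

$$(\pi_1*\pi_2)(E)\le4\eta^2\Theta_1\Theta_2/\operatorname{dist}(K_1,K_2). \tag{5}$$

This holds because, for fixed $t_1+t_2$, the sum $\phi_1(t_1)+\phi_2(t_2)$ varies with $t_1$ at a rate at least $\operatorname{dist}(K_1,K_2)$.

**Proposition 3.2.** *Let $W=X-g$ on $[0,1]$, where $X$ is a Brownian bridge with arbitrary endpoints and $g$ is absolutely continuous, with $g'$ of total variation at most 1. Put $x=W(0)$ and $y=W(1)$. Let $q$ be continuous and nondecreasing, $\mathbf q=(1,q)$, and $\Sigma=\int_0^1\operatorname{sg}(W)\,\mathbf q\,du$. Then the measure*

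$$P\Big\{\Sigma\in\cdot\,,\ \Big|\int_0^1\operatorname{sg}W\Big|\le\frac12\Big\}$$

*is of type $\big([q(0),q(1)],\,Ce^{-|x|+(y-x)^2/64}\big)$, where $C$ is absolute.*

*Proof.* Absorbing the chord of $g$ into $X$, we may assume that $g(0)=g(1)=0$, so that $|g'|\le1$. By the Cameron–Martin formula and integration by parts, the law of $W$ has density at most $e^{2\operatorname{osc}W}$ with respect to the law $P_{x,y}$ of the bridge from $x$ to $y$. Here $\operatorname{osc}=\max-\min$. We work under $P_{x,y}$ with this weight.

On the event considered, $\{W>0\}$ and $\{W<0\}$ both have measure at least $1/4$, almost surely. Let $j\ge6$ be the least integer such that, among the closed dyadic cells of length $\varepsilon=2^{-j}$, there is one on which $W<0$ and one on which $W>0$. Fix $j$ and two such cells $[\alpha,\alpha+\varepsilon]$ and $[\beta,\beta+\varepsilon]$, with $\alpha<\beta$. By symmetry, suppose that the signs are $-$ and $+$ in this order. Call the resulting event $\mathcal B$.

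We shall slide the part of the path between the two cells. For $t\in[\varepsilon/3,2\varepsilon/3]$, delete the gaps $(\alpha,\alpha+t)$ and $(\beta+t,\beta+\varepsilon)$. What remains is a triple $\pi=(\pi_1,\pi_2,\pi_3)$ of paths whose durations do not depend on $t$. On $\mathcal B$,

$$\Sigma=c_\pi(t):=c^0_\pi-\int_\alpha^{\alpha+t}\mathbf q+\int_0^{\beta-\alpha}\operatorname{sg}(\pi_2(s))\,\mathbf q(\alpha+t+s)\,ds+\int_{\beta+t}^{\beta+\varepsilon}\mathbf q ,$$

where $c^0_\pi$ depends only on $\pi_1$ and $\pi_3$.

Hold $\pi$ fixed and increase $t$ to $t'$. The first coordinate of $c_\pi$ decreases by $2(t'-t)$. In the second coordinate, the middle integral changes by at most $\int_t^{t'}(q(\beta+s)-q(\alpha+s))\,ds$ in absolute value, since $q$ is monotone. So that coordinate decreases by an amount between $2\int_t^{t'}q(\alpha+s)\,ds$ and $2\int_t^{t'}q(\beta+s)\,ds$. Thus $c_\pi$ traces a graph with difference quotients in $[q(0),q(1)]$.

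Let $\mathcal R$ be the set of triples with the following properties:

- $\pi_2$ has a zero;
- if $j>6$, the times lying within $2\varepsilon$ of a zero of their own piece have total measure at least $1/8$.

On $\mathcal B$ we have $\pi\in\mathcal R$ for every $t$. The first property is clear. For the second, minimality of $j$ shows that, for one of the two signs, every time at which $W$ has that sign is within $2\varepsilon$ of a zero. Removing the gaps and their $2\varepsilon$-neighbourhoods leaves measure at least $1/4-9\varepsilon>1/8$.

Let $p_s$ be the heat kernel. For a bridge of duration $s\in[\varepsilon/3,2\varepsilon/3]$ and increment $d$,

$$p_s(d)\,Ee^{2\operatorname{osc}}\le Cp_s(d)e^{2|d|}\le Cp_\varepsilon(d).$$

Also $p_{1+\varepsilon}(y-x)/p_1(y-x)\le e^{(y-x)^2/128}$. Bound $\operatorname{osc}W$ by the sum of the oscillations of the three pieces and the two gaps, and integrate out the gaps. This gives, for each $t$,

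$$E_{x,y}[e^{2\operatorname{osc}W};\ \mathcal B,\ \Sigma\in E]\le Ce^{(y-x)^2/128}\,E[e^{6\operatorname{osc}\widetilde W};\ \tilde\pi\in\mathcal R,\ c_{\tilde\pi}(t)\in E].$$

Here $\widetilde W$ is a bridge from $x$ to $y$ of duration $1+\varepsilon$, and $\tilde\pi$ is obtained from it by deleting two gaps of length $\varepsilon$. Neither depends on $t$. Averaging over $t$ shows that the left side is a measure of type $([q(0),q(1)],\Theta)$, with

$$\Theta=C\varepsilon^{-1}e^{(y-x)^2/128}E[e^{6\operatorname{osc}\widetilde W};\ \tilde\pi\in\mathcal R].$$

Let $\varpi$ be the modulus of continuity of $\widetilde W$ at $2\varepsilon$, so that $\|\varpi\|_p\le C_p(1+|y-x|)\varepsilon^{1/3}$. If $j>6$ and $\tilde\pi\in\mathcal R$, then either $\varpi>\varepsilon^{1/4}$ or $\lambda\{|\widetilde W|\le\varepsilon^{1/4}\}\ge1/8$. Markov's inequality and (3) give

$$P\{\tilde\pi\in\mathcal R\}\le C(1+|y-x|)^{96}\varepsilon^8,$$

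a bound which is trivial for $j=6$. On $\mathcal R$ we also have $|x|\le\operatorname{osc}\widetilde W$, and $Ee^{14\operatorname{osc}\widetilde W}\le Ce^{14|y-x|}$. By the Cauchy–Schwarz inequality, $\Theta\le C\varepsilon^3e^{-|x|+(y-x)^2/64}$. It remains to sum over the at most $\varepsilon^{-2}$ choices of cells, and then over $j$. Proposition 3.2 is proved.

We next introduce a random grid. Let $V$ be uniform on $[1/3,2/3]$ and independent of $B$. The interval of level 0 is $[0,1]$, those of level 1 are $[0,V]$ and $[V,1]$, and later levels are obtained by bisection. The endpoints of these intervals are called *nodes*. An interval is *extreme* if it contains 0 or 1.

Let $\mathcal F_k$ be generated by $V$ and the values of $B$ at the nodes of level $k$. Let $\mathcal G_k$ be generated by $\mathcal F_k$ and the values of $B$ outside $[\kappa/2,1-\kappa/2]$. Fix $k_0\ge2$ with $2^{1-k_0}<\kappa/2$.

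For a random variable or vector $\xi$, let $\|\xi\|_*$ be the infimum of the numbers $\varepsilon$ for which one can write

$$|\xi|\le\sum_{k\ge k_0}\xi_k,\qquad \xi_k\ge0\ \text{ is }\mathcal G_k\text{-measurable},\qquad\|\xi_k\|_{200}\le\varepsilon2^{-k/8}.$$

This is a norm, and $\|\xi\|_*\le C\|\xi\|_{200}$ when $\xi$ is $\mathcal G_{k_0}$-measurable.

**Proposition 3.3.** *Let $|z|\le\eta_0$, $\xi\ge0$ and $\|\xi\|_*\le\varepsilon$. Then, for every $h\in\mathbf R^2$ and $y\ge1$,*

$$P\{|S(h)-z|\le\xi\}\le C\varepsilon^2e^{-c|h|}+C\varepsilon^{200}, \tag{6}$$

$$P\{|S(h)-z|\le\xi,\ \xi>y\varepsilon\}\le Cy^{-1}\varepsilon^2e^{-c|h|}+C\varepsilon^{200}. \tag{7}$$

*Proof.* Extend $w$ by zero outside $(0,1)$, and choose $r_0\le\kappa/4$ such that $\int|w(\cdot+s)-w|\le\kappa_0/20$ for $|s|\le r_0$. Put $W=B-\gamma_h$. For $r\le r_0$, a *window* is an interval $[u,u+r]\subset[\kappa/2,1-\kappa/2]$ with $u\in(r/8)\mathbf Z$. It is *balanced* if $|\int_u^{u+r}\operatorname{sg}W|\le r/2$. We prove two claims.

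(a) If $|S(h)|\le2\eta_0$, there are two balanced windows at distance at least $\kappa/2$ from each other.

(b) For $0<\eta\le\eta_0$, $k\ge k_0$ and $\mathcal E\in\mathcal G_k$,

$$P(\{|S(h)-z|\le\eta\}\cap\mathcal E)\le C\eta^2e^{-c|h|}\,4^kP(\mathcal E)^{1/10}.$$

*Proof of claim* (a). Let $m(u)=r^{-1}\int_u^{(u+r)\wedge1}\operatorname{sg}W$ and $\mathcal Z=\{u\in[\kappa,1-\kappa]:|m(u)|\le1/4\}$. Suppose that $\mathcal Z$ is contained in an interval of length $\kappa$. Within $[\kappa,1-\kappa]$, the continuous function $m$ has constant sign on each side of that interval. So there is a unit vector $v$ such that $m\,v\cdot w\ge|v\cdot w|/4$ outside a set of measure at most $3\kappa$. Hence

$$v\cdot S(h)\ge\int_0^1m\,v\cdot w-\frac{\kappa_0}{20}\ge\kappa_0\Big(\frac14-\frac1{16}-\frac1{20}\Big)>2\eta_0,$$

a contradiction. Thus $\mathcal Z$ has two points more than $\kappa$ apart. Round them down to $(r/8)\mathbf Z$, and use the fact that $m$ is $(2/r)$-Lipschitz.

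*Proof of claim* (b). On $[\kappa/2,1-\kappa/2]$, the derivative $\gamma_h'=(f'/f)(Q)\,h\cdot w+h_2$ has supremum and total variation at most $C|h|$. Take $r\le r_1H^{-2}$, where $r_1\le r_0$ is a small constant. After Brownian scaling, Proposition 3.2 then applies to $W$ on each window.

Fix two windows $[u_i,u_i+r]$ at distance at least $\kappa/2$. Let $\mathcal H$ be generated by $V$ and by $B$ outside their interiors. Given $\mathcal H$, the two restrictions of $B$ are independent bridges. The images of the windows under $Q$ are at distance at least $c$, because $f$ is bounded. Writing $\mathcal A=\{|S(h)-z|\le\eta\}$, we obtain from (5)

$$P(\mathcal A,\text{ both windows balanced}\mid\mathcal H)\le C\eta^2r^{-2}\Theta_1\Theta_2,$$

$$\Theta_i=\exp\Big\{-|W(u_i)|+\frac{(W(u_i+r)-W(u_i))^2}{64r}\Big\}.$$

We have $|W(u_1)|+|W(u_2)|\ge c|h|-2\sup|B|$ and

$$(W(u_i+r)-W(u_i))^2\le2(B(u_i+r)-B(u_i))^2+Cr.$$

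Hölder's inequality therefore gives $\|\Theta_1\Theta_2\|_2\le Ce^{-c|h|}$. There are at most $Cr^{-2}$ pairs of windows. By (a), with $r=r_1H^{-2}$,

$$P(\mathcal A)\le C\eta^2e^{-c|h|}. \tag{8}$$

For general $r$, select on $\mathcal A$ the first pair given by (a). This selection depends only on $B$. There are at most $2^k$ interior nodes of level $k$, each with density at most $C2^k$. Hence, given $B$, the selected pair contains such a node with probability at most $C4^kr$.

On the other hand, for a fixed pair, the intersection of $\mathcal E$ with the event that the pair contains no node of level $k$ belongs to $\mathcal H$. The conditional bound above, the Cauchy–Schwarz inequality and (8) give

$$P(\mathcal A\cap\mathcal E)\le C\eta^2e^{-c|h|}\big(r^{-4}P(\mathcal E)^{1/2}+4^kr\big).$$

Choose $r=r_1H^{-2}P(\mathcal E)^{1/10}$, and absorb the powers of $H$ into the exponential. This proves (b).

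To prove (7), note first that $P\{\xi>\eta_0/2\}\le C\varepsilon^{200}$. If $y\varepsilon<\xi\le\eta_0/2$, then $t_i<\xi\le2t_i$ for some $t_i=2^iy\varepsilon$, $i\ge0$. In that case $\xi_k>t_ik^{-2}$ for some $k\ge k_0$. The last event belongs to $\mathcal G_k$ and has probability at most $C(k^22^{-k/8-i}/y)^{200}$. By (b), these cases contribute at most

$$C\varepsilon^2e^{-c|h|}\sum_{i,k}(2^iy)^2\,4^k\,(k^22^{-k/8-i}/y)^{20}\le Cy^{-1}\varepsilon^2e^{-c|h|}.$$

This proves (7). Taking $y=1$ and adding (8) with $\eta=\varepsilon\wedge\eta_0$ gives (6). Proposition 3.3 is proved.

**4. Coupling of empirical and Brownian occupation times.** Let a grid interval $I$ be cut at $\tau$, with left part $I'$ of length $q|I|$. A bar will denote linear interpolation between the endpoints of the interval under consideration. Given $V$, the variables

$$\zeta_I=\frac{B(\tau)-\bar B(\tau)}{\sqrt{|I|q(1-q)}}$$

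are independent and standard normal.

Start with $N_{[0,1]}=n$. Given $N_I$, let $N_{I'}$ be the quantile of order $\Phi(-\zeta_I)$ of the binomial $(N_I,q)$ law, and assign the rest to the right part. Given $V$, these are the counts of $n$ independent uniform points. We take their images under $Q$, in random order, as the sample. Let $N(u)$ be the number of points in $[0,u]$, and let $B_n(u)=(nu-N(u))/\sqrt n$.

For deterministic Borel functions $g$, $\omega$ and $\delta\ge0$, define

$$T(g,\omega)=\int_0^1\omega\,(\mathbf I\{B_n>g\}-\mathbf I\{B>g\})\,du,\qquad L(g,\delta)=\int_0^1|w|\,\mathbf I\{g-\delta<B\le g+\delta\}\,du .$$

**Proposition 4.1.** *The following bounds hold uniformly in $g$.*

(i) *If $|\omega|\le|w|$, then $\|T(g,\omega)\|_*\le C\rho_n$.*

(ii) *If $\delta\le\varepsilon/|w|$, then $\|L(g,\delta)\|_*\le C\varepsilon$.*

(iii) *If $\delta\le An^{-1/2}+\varepsilon/|w|$ with $A\ge1$, then $\|L(g,\delta)\|_*\le C(A\rho_n+\varepsilon)$.*

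*Proof.* We argue conditionally on $V$; all bounds are uniform in $V$. For $j\ge2$, the *blocks* of level $j$ are the two intervals of that level adjacent to the extreme ones. The blocks cover $(0,1)$ and have disjoint interiors. Put

$$w_J=\sup_J|w|,\qquad\rho_J=w_J\min\{|J|,\sqrt{|J|/n}\}.$$

Since $Q$ is monotone, $w_J\le C+\inf_{J'}|w|$, where $J'$ is the next block outwards. Hence $\sum_J\rho_J\le C\rho_n$.

Let $D=\sqrt n(B_n-B)$ and $d_I=|\sqrt{N_I}-\sqrt{n|I|}|$. Binomial moment bounds give $\|d_I\|_p\le C_p$. At the cut of $I$,

$$|D(\tau)-\bar D(\tau)|\le\big|N_{I'}-qN_I+\sqrt{N_Iq(1-q)}\,\zeta_I\big|+d_I|\zeta_I|.$$

By (F2), the right side has $L^p$ norm at most $C_p$. Since $D(0)=D(1)=0$, bisecting an extreme interval halves the inherited error. So $\|D(\tau)\|_p\le C_p$ at the endpoints of all extreme intervals, and hence of all blocks. If $I=[\alpha,\beta]$ has level $k$ and lies in a block of level $j$, it follows that

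$$E_I:=1+d_I+|D(\alpha)|+|D(\beta)|\quad\text{satisfies}\quad\|E_I\|_p\le C_p(1+k-j). \tag{9}$$

Let $u=\alpha+s|I|$. Given $\mathcal F_k$, the variable $N(u)-N(\alpha)$ is binomial $(N_I,s)$. Put

$$y_1=\sqrt n(\bar B_n-g)(u),\quad\sigma_1^2=N_Is(1-s),\qquad y_2=\sqrt n(\bar B-g)(u),\quad\sigma_2^2=n|I|s(1-s). \tag{10}$$

Then $B_n(u)>g(u)$ means that the centered binomial variable is less than $y_1$, whereas $P\{B(u)>g(u)\mid\mathcal F_k\}=\Phi(y_2/\sigma_2)$.

The gradient of $(y,\sigma)\mapsto\Phi(y/\sigma)$ is bounded by $C/(\sigma+|y|)$. Consequently,

$$|\Phi(y_1/\sigma_1)-\Phi(y_2/\sigma_2)|\le C\,\frac{|y_1-y_2|+|\sigma_1-\sigma_2|}{\sigma_2+|y_2|}, \tag{11}$$

the inequality being trivial if the fraction exceeds $1/2$. Here $\Phi(y/0)$ means $\mathbf I\{y>0\}$. The numerator is at most $E_I$. By (F1) and (11), the two conditional probabilities differ by at most $CE_I/(\sigma_2+|y_2|)$; again this is trivial unless $\sigma_2+|y_2|>2E_I$. Likewise, (11) bounds the conditional probability of the event in $L$ by $C\sqrt n\,\delta(u)/(\sigma_2+|y_2|)$.

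Fix a block $J$ of level $j$. Let $U_J$ be the part over $J$ of either $T(g,\omega)$ or $L(g,\delta)$. Put $\beta_J=w_Jn^{-1/2}$ in the first case and $\beta_J=\sup_J|w|\delta$ in the second. For $I\subset J$ of level $k$, let $Y_I$ be the conditional expectation, given $\mathcal F_k$, of the part over $I$. Write

$$\ell=|I|=2^{j-k}|J|,\qquad O_I=1+\ell^{-1/2}\operatorname{osc}_IB,\qquad\psi(x)=(1+|x|/\sqrt\ell)^{-3}.$$

We have $\|O_I\|_p\le C_p$ and

$$\sigma_2+|y_2|\ge\sqrt{ns(1-s)}\;O_I^{-1}\big(\sqrt\ell+|B(u)-g(u)|\big).$$

Hölder's inequality with exponents $3/2$ and $3$ now gives

$$|Y_I|\le C\beta_JE_IO_I\,\ell^{-1/2}\int_I\frac{\psi(B-g)^{1/3}}{\sqrt{s(1-s)}}\,du\le C\beta_JE_IO_I\,\ell^{1/6}\Big(\int_I\psi(B-g)\Big)^{1/3}.$$

Summing over the intervals of level $k$ in $J$ and applying Hölder's inequality again,

$$\Big(\sum_IY_I^2\Big)^{1/2}\le C\beta_J\Big(\sum_I\ell\,(E_IO_I)^6\Big)^{1/6}\Big(\int_J\psi(B-g)\Big)^{1/3}.$$

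By (3) and (9), the $L^p$ norm of this expression is at most

$$C_p\beta_J(1+k-j)|J|^{1/3}\ell^{1/6}\le C_p\beta_J|J|^{1/2}2^{-(k-j)/8}. \tag{12}$$

By martingale convergence, $U_J=\sum_{k\ge j}U_{J,k}$, where $U_{J,j}=Y_J$ and $U_{J,k}=E[U_J|\mathcal F_k]-E[U_J|\mathcal F_{k-1}]$ for $k>j$. The latter difference is the sum of $Y_{I'}+Y_{I''}-Y_I$ over the intervals $I\subset J$ of level $k-1$, with halves $I'$ and $I''$. Given $\mathcal F_{k-1}$, these summands are centered and independent, each being a function of its own $\zeta_I$. By the Marcinkiewicz–Zygmund inequality, (12) therefore also bounds $\|U_{J,k}\|_p$.

Summing over $k$, and using the trivial bound as well, we get

$$\|U_J\|_p\le C_p\min\{\beta_J|J|^{1/2},\,w_J|J|\}. \tag{13}$$

In cases (i), (ii) and (iii), the minimum is at most $\rho_J$, $\varepsilon|J|^{1/2}$ and $A\rho_J+\varepsilon|J|^{1/2}$, respectively.

Blocks of level greater than $k_0$ lie in the extreme intervals of level $k_0$. Their total contribution is thus $\mathcal G_{k_0}$-measurable, and it is controlled by summing (13). For the finitely many other blocks, $U_{J,k}$ is $\mathcal F_k$-measurable and (12) gives the required decay in $k$. Proposition 4.1 is proved.

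**5. Rate of convergence to the asymptotic distribution of MDEs.** We can now prove the main result.

**Proposition 5.1.** *Let* (H) *hold. There is a constant $C$, depending only on $F$, such that for every $n\ge1$, every $\theta\in\mathbf R\times(0,\infty)$ and every choice of MDE,*

$$\sup_{A\ \mathrm{convex}}\Big|P_\theta\Big\{\frac{\sqrt n(\hat\theta_n-\theta)}\sigma\in A\Big\}-P\{\hat h\in A\}\Big|\le C\rho_n.$$

*If* (1) *also holds, the right side is $O(n^{-1/2})$.*

*Proof.* We use the coupling of Section 4. With Section 6 in mind, we allow a tilt $|z|\le\eta_0$ and a mesh $\varepsilon\in[n^{-1/2},\varepsilon_0]$, where $\varepsilon_0$ is a small constant. Put $R=\varepsilon^{-1/4}$. For $|h|\le2R$ and $|h'-h|\le\varepsilon$, write

$$\mu'=\frac{h_1'}{\sqrt n},\qquad\sigma'=1+\frac{h_2'}{\sqrt n},\qquad\tilde x=\frac{x-\mu'}{\sigma'}.$$

For small $\varepsilon_0$ we have $|h'|/\sqrt n\le1/8$, and

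$$x-\tilde x=\frac{h_1'+h_2'x}{\sigma'\sqrt n},\qquad|x-\tilde x|\le\min\{CHn^{-1/2},\tfrac17\}\,(1+|x|). \tag{14}$$

Set $\gamma_{n,h'}(u)=\sqrt n(F(x)-F(\tilde x))$, where $x=Q(u)$. Call a function $\delta$ an *envelope* at $h$ if, for all $h'$ as above, $|\gamma_{h'}-\gamma_h|<\delta$ on $(0,1)$, and $|\gamma_{n,h'}-\gamma_h|<\delta$ wherever $\tilde x\in(a,b)$. Given an envelope, put

$$\xi(h)=C\Big\{\frac H{\sqrt n}+|2T(\gamma_h,w)+z|+\big|T(\gamma_h-\delta,|w|)-T(\gamma_h+\delta,|w|)\big|+L(\gamma_h,\delta)\Big\}. \tag{15}$$

The proof rests on three claims.

(a) If $(1-t)M^z+tM_n$ has a minimum point within distance $\varepsilon$ of $h$ for some $t\in[0,1]$, then $|S(h)-z|\le\xi(h)$.

(b) If $\|\xi(h)\|_*\le C_0H^2\varepsilon$ for all $|h|\le2R$, then $P\{\mathbf I_A(\hat h_n)\ne\mathbf I_A(\hat h^z)\}\le C\varepsilon$ for every convex $A$, with $C$ depending only on $F$ and $C_0$.

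(c) The function $\delta=C(H^2n^{-1/2}+\varepsilon/|w|)$ is an envelope at $h$.

*Proof of claim* (a). Let $h'$ be the minimum point. Since $F_n^{-1}$ is a step function and $\sigma'Q$ is strictly increasing, $M_n$ is differentiable at $h'$. Put $\chi(x)=(1,x)f(x)$. The substitution $x=\mu'+\sigma'Q(u)$ gives

$$S_n(h'):=-\nabla M_n(h')=\int_{\mathbf R}\operatorname{sg}(F(\tilde x)-F_n(x))\,\frac{\chi(\tilde x)}{\sigma'}\,dx .$$

By (H), $\int(1+|y|)\,|d\chi(y)|<\infty$, including the possible jumps at $a$ and $b$. By (14), the set of $x$ for which a given $y$ lies between $x$ and $\tilde x$ has measure at most $CHn^{-1/2}(1+|y|)$. Fubini's theorem therefore shows that replacing $\chi(\tilde x)/\sigma'$ by $\chi(x)$ changes the integral by at most $CHn^{-1/2}$. After this replacement, the substitution $x=Q(u)$ turns the integral into $\int_0^1\operatorname{sg}(B_n-\gamma_{n,h'})\,w\,du$.

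The points $x\in(a,b)$ with $\tilde x\notin(a,b)$ are within $CHn^{-1/2}$ of a finite endpoint, so they contribute at most $CHn^{-1/2}$. Thus

$$|S_n(h')-S(h)-2T(\gamma_h,w)|\le\frac{CH}{\sqrt n}+2\int_0^1|w|\,\mathbf I\{\gamma_h-\delta<B_n\le\gamma_h+\delta\}\,du .$$

The last integral equals $L(\gamma_h,\delta)+T(\gamma_h-\delta,|w|)-T(\gamma_h+\delta,|w|)$. We also have $|S(h')-S(h)|\le2L(\gamma_h,\delta)$.

Finally, the one-sided directional derivatives at a minimum point are nonnegative, whence

$$|(1-t)(S(h')-z)+tS_n(h')|\le2\int_0^1|w|\,\mathbf I\{B=\gamma_{h'}\}\,du\le2L(\gamma_h,\delta). \tag{16}$$

These three estimates give (a).

*Proof of claim* (b). First suppose that $A$ is contained in the disc $D_R=\{|h|\le R\}$. The functions $(1-t)M^z+tM_n$ are convex, jointly continuous and uniformly coercive. Their sets of minimum points are thus nonempty, convex and uniformly bounded, and they have a closed graph.

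If none of these sets meets $\partial A$, then each lies in the interior of $A$ or in its exterior. The two corresponding sets of values of $t$ are closed and partition $[0,1]$, so one is empty. In that case $\mathbf I_A(\hat h_n)=\mathbf I_A(\hat h^z)$.

By (a), the event $\mathbf I_A(\hat h_n)\ne\mathbf I_A(\hat h^z)$ therefore implies $|S(h)-z|\le\xi(h)$ for some $h\in\varepsilon\mathbf Z^2$ within distance $\varepsilon$ of $\partial A$. Since $A$ is convex, each unit square contains at most $C/\varepsilon$ such lattice points. By (6), the probability of the event is at most

$$C\sum_h\big(H^4\varepsilon^2e^{-c|h|}+(H^2\varepsilon)^{200}\big)\le C\varepsilon+CR^2\varepsilon^{-1}\varepsilon^{100}\le C\varepsilon .$$

For a general convex $A$, apply this to $A\cap D_R$ and to $D_R$. Then use $P\{|\hat h^z|>R\}\le Ce^{-cR^2}$, which follows from Proposition 3.1.

*Proof of claim* (c). Since $f(Q)|w|^2$ is bounded,

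$$|\gamma_{h'}-\gamma_h|\le|h'-h|\,f(Q)|w|\le C|h'-h|/|w|. \tag{17}$$

If $\tilde x\in(a,b)$, then Taylor's formula and (14) give

$$|\gamma_{n,h'}(u)-\gamma_{h'}(u)|\le\frac{CH^2}{\sqrt n}\Big((1+|x|)f(x)+(1+x^2)\sup_{y\text{ between }x,\tilde x}|f'(y)|\Big). \tag{18}$$

The bracket is bounded, by (H) and (14). This proves (c).

To conclude, we may assume that $\rho_n\le\varepsilon_0$, since otherwise the assertion is trivial. Take $z=0$ and $\varepsilon=\rho_n$. Claim (c) and Proposition 4.1 give $\|\xi(h)\|_*\le CH^2\rho_n$, and claim (b) applies. Proposition 5.1 is proved.

**Example 5.1.** The normal, exponential and uniform models considered in [1] satisfy (H) and (1). So do the logistic, Laplace and Gumbel models, and the Student models with $\nu>2$ degrees of freedom. In all of them $\Delta_n=O(n^{-1/2})$. For Student models with $1<\nu<2$, condition (1) fails, and Proposition 5.1 gives $\Delta_n=O(n^{-(1-1/\nu)})$.

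**6. Sharpness of the rate and necessity of the tail condition.** Let $\mathcal P_\Lambda$ be the class of distributions with a positive $C^2$ density on $\mathbf R$ such that, for all $x$,

$$(1+|x|)|f'(x)|+|f''(x)|\le\Lambda f(x),\qquad x^2P\{|Z_1|>|x|\}\le\Lambda .$$

**Proposition 6.1.** *For every $\Lambda$ there are $c,K>0$ such that $\Delta_n\ge c\rho_n$ whenever $F\in\mathcal P_\Lambda$ and $\sqrt n\rho_n\ge K$. For $F\in\mathcal P_\Lambda$, one has $\Delta_n=O(n^{-1/2})$ if and only if* (1) *holds.*

*Proof.* In $\mathcal P_\Lambda$ we have $f(y)\asymp f(x)$ for $|y-x|\le(1+|x|)/2$. Together with the tail bound, this shows that $f$ is uniformly bounded below on compact sets, and that

$$f(Q)|w|\le Cu(1-u),\qquad|w|\le\frac C{\sqrt{u(1-u)}},\qquad\rho_n\le\frac{C\log(n+1)}{\sqrt n}. \tag{19}$$

In particular, (H) holds.

When $(a,b)=\mathbf R$, the constants of Sections 3–5 depend on $F$ only through:

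- $\kappa_0$, $\kappa$ and $r_0$;
- bounds for $\int|w|$, $\sup(1+x^2)(f+|f'|)$ and $\int(1+x^2)|f'|$;
- bounds for $|Q|$, $1/f(Q)$ and the variation of $f'(Q)$ on a compact subinterval of $(0,1)$ determined by $\kappa$.

All of these are uniform over $\mathcal P_\Lambda$. For $\kappa_0$ use the bounds on $f$ and $\int|w|$, and for $r_0$ use (19) and the monotonicity of $Q$. Thus those constants now depend only on $\Lambda$.

It suffices to find $c=c(\Lambda)>0$ such that $\liminf\Delta_n/\rho_n\ge c$ along every sequence of pairs $(F,n)$ with $F\in\mathcal P_\Lambda$ and $\sqrt n\rho_n\to\infty$. Fix such a sequence. By (19), $n\to\infty$ and $\rho_n\to0$. Put

$$m(\omega)=\frac1{6\sqrt{2\pi}}\int_{1/n}^{1-1/n}\omega(u)\,\frac{1-2u}{\sqrt{nu(1-u)}}\,du .$$

We prove two claims.

(a) Let $\vartheta>0$. Eventually along the sequence,

$$\|T(g,\omega)-m(\omega)\|_*\le\vartheta(1+\operatorname{Lip}g)\rho_n$$

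for $\omega\in\{1,Q,|w|\}$ and all Lipschitz functions $g$ with $g(0)=g(1)=0$.

(b) If $z=(0,\beta)$ with $0<\beta\le\eta_0$, then $\sup_t|P\{\hat h_2>t\}-P\{\hat h^z_2>t\}|\ge c\beta$.

*Proof of claim* (a). The left side is always at most $C\rho_n$. So it is enough to show that it is $o(\rho_n)$ when $g$ varies along the sequence with bounded Lipschitz constant. In the proof of this claim, constants may depend on that bound.

Let $T_J$ and $m_J$ be the parts of $T(g,\omega)$ and $m(\omega)$ over a block $J$. By (12), the blocks of level at most $k_0$ contribute $O(n^{-1/2})$ in the norm $\|\cdot\|_*$. The contribution of the others is $\mathcal G_{k_0}$-measurable, and by (13) it is $O(\rho_n)$ in $L^{400}$. By interpolation, it suffices to prove

$$\Big\|\sum_J(T_J-m_J)\Big\|_1=o(\rho_n). \tag{20}$$

Condition on $V$ and fix an integer $l\ge2$. By (19), $\rho_J\le C\min\{|J|^{1/2},n^{-1/2}\}$. Hence the blocks with level $j\le l$ or with $n|J|\le2^l$ contribute at most $Cln^{-1/2}$ to (20).

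Consider any other block $J$, of level $j$, on the left of $V$. The blocks on the right are treated by reflection, which reverses the sign of the difference of indicators and of the factor $1-2u$.

Use notation (10) for the extreme interval $I=[0,\tau]$ of level $j-l$. For $u\in J$ we have $u\le s=u/\tau\le2^{1-l}$ and $\sigma_0:=\sqrt{nu}\ge2^{l/2}$. Moreover,

$$y_1-y_2=sD(\tau),\qquad|\sigma_1-\sigma_2|\le\sqrt s\,d_I,\qquad\sigma_2=\sigma_0\sqrt{1-s},$$

$$\|y_1\|_2\le s\sqrt{n\tau}+Cu\sqrt n\le C2^{-l/2}\sigma_0 .$$

The event $\sigma_1<\sigma_2/2$ has probability at most $C\sigma_0^{-2}$. On its complement apply (11), and apply (F3) with $y=y(u):=nu-\sqrt n\,g(u)$. The preceding bounds allow us to replace $y_1/\sigma_1$ by $0$, $\sigma_1$ by $\sigma_0$, and $1-2s$ by $1$ in the correction term of (F3). For non-integer $y(u)$ we obtain

$$\Big\|E\big[\mathbf I\{B_n(u)>g(u)\}-\mathbf I\{B(u)>g(u)\}\,\big|\,\mathcal F_{j-l}\big]-\frac{\frac16+\frac12-\{y(u)\}}{\sqrt{2\pi nu}}\Big\|_1\le\frac{C2^{-l/2}}{\sqrt{nu}} .$$

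The term $\frac12-\{y(u)\}$ averages out. Indeed, $y'/n=1+O(n^{-1/2})$, and $(\frac12-\{y\})y'/n$ has a primitive bounded by $1/n$. The function $\omega(u)/\sqrt{nu}$ has supremum and total variation on $J$ at most $C\rho_J/|J|$. Integration by parts bounds the contribution of this term by $C\rho_J(n^{-1/2}+(n|J|)^{-1})$. Since also $(1-2u)/\sqrt{1-u}=1+O(2^{-l})$ on $J$,

$$\|E[T_J|\mathcal F_{j-l}]-m_J\|_1\le C2^{-l/2}\rho_J .$$

The variables $T_J-E[T_J|\mathcal F_{j-l}]$ for two blocks on the same side, of levels $j$ and $j'\ge j+l$, are orthogonal. This is because the deeper block lies in the extreme interval of level $j'-l$ and the other does not overlap it, so the two are conditionally independent given $\mathcal F_{j'-l}$. By (13), the sum of these variables has second moment at most

$$Cl\sum_J\rho_J^2\le Cl\,n^{-1/2}\rho_n=o(\rho_n^2).$$

Thus the left side of (20) is at most $(C2^{-l/2}+o(1))\rho_n$. Let $l\to\infty$.

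*Proof of claim* (b). Comparing the two minimization problems gives $\hat h_2^z\le\hat h_2$. Fix $R_0$ with $P\{|\hat h|>R_0\}\le1/4$. Let $\varepsilon=\vartheta_0\beta$, with $\vartheta_0$ a small constant, and let $v=\hat h-(0,\varepsilon)$.

By (17), $\delta=C\varepsilon/|w|$ exceeds $|\gamma_{h'}-\gamma_h|$ whenever $|h'-h|\le2\varepsilon$. If $h\in\varepsilon\mathbf Z^2$ is within distance $\varepsilon$ of $\hat h$, the argument for (16), with $t=0$ and no tilt, shows that $|S(h)|$ and $|S(v)|$ are at most $6L(\gamma_h,\delta)$. For each fixed $h$, Proposition 4.1 gives $\|6L(\gamma_h,\delta)\|_*\le C\varepsilon$. Summing (7) over the lattice points with $|h|\le R_0+1$, we find

$$P\{|\hat h|\le R_0,\ |S(v)|>\beta/2\}\le C\vartheta_0+C\varepsilon^{198}\le1/4$$

for small $\vartheta_0$.

Since $-S(v)$ is a subgradient of $M$ at $v$,

$$M(\hat h)+\beta\hat h^z_2\le M^z(\hat h^z)\le M^z(v)\le M(\hat h)+\varepsilon|S(v)|+\beta(\hat h_2-\varepsilon).$$

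So, with probability at least $1/2$, both $|\hat h|\le R_0$ and $\hat h_2-\hat h_2^z\ge\varepsilon/2$. Consequently,

$$\int_{-R_0-1}^{R_0}P\{\hat h_2^z\le t<\hat h_2\}\,dt\ge\varepsilon/4,$$

which proves (b).

We now combine the claims. We have $m(1)=0$ and

$$(Q(u)-Q(\tfrac12))(1-2u)=-|Q(u)-Q(\tfrac12)|\,|1-2u|.$$

With (19), this gives $c\rho_n-Cn^{-1/2}\le-m(Q)\le C\rho_n$. Take $\beta=-2m(Q)$ and $z=(0,\beta)=-2m(w)$. Eventually $\beta\asymp\rho_n$ and $\beta\le\eta_0$.

Apply the proof of Proposition 5.1 with this $z$ and with $\varepsilon=\vartheta\rho_n$, which eventually lies in $[n^{-1/2},\varepsilon_0]$. In $\mathcal P_\Lambda$, the bracket in (18) is at most $Cu(1-u)$. By (17)–(19), $\delta=CH^2\varepsilon\,u(1-u)$ is an envelope, and $\delta\le CH^2\varepsilon/|w|$. The functions $\gamma_h$ and $\gamma_h\pm\delta$ vanish at 0 and 1 and have Lipschitz constants at most $CH^2$.

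Claim (a) and Proposition 4.1(ii) now show that the variable (15) satisfies $\|\xi(h)\|_*\le C_0H^2\varepsilon$, with $C_0$ independent of $\vartheta$. Hence the laws of $\hat h_n$ and $\hat h^z$ differ by at most $C\vartheta\rho_n$ on convex sets. By claim (b), eventually

$$\Delta_n\ge c\rho_n-C\vartheta\rho_n .$$

Choosing $\vartheta$ small proves the first assertion. The second follows from the first and Proposition 5.1, since $\sqrt n\rho_n$ is bounded under (1) and tends to infinity otherwise. Proposition 6.1 is proved.

**Example 6.1.** The Student laws with $2\le\nu\le3$ degrees of freedom belong to a single class $\mathcal P_\Lambda$. For $\nu=2$ one has $\rho_n\asymp n^{-1/2}\log n$, so

$$\Delta_n\asymp n^{-1/2}\log n\qquad(n\to\infty).$$

For $\nu>2$, the limit of $\sqrt n\rho_n$ is finite, and by Fatou's lemma it tends to infinity as $\nu\downarrow2$. Hence there is $\nu_0>2$ such that this limit exceeds $K$ for every $\nu\in(2,\nu_0)$. These laws satisfy (H) and all the assumptions of [1, Proposition 4.1], and for each of them

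$$\Delta_n\asymp n^{-1/2}\qquad(n\to\infty).$$

Proposition 6.1 does not cover the normal model or the Student models with $1<\nu<2$. For those we have proved only the upper bounds of Example 5.1.
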